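# Robust countably infinite linear programs with bounded variables: a one-parameter exact reformulation for compact uncertainty sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Countably infinite linear programs (CILPs) with bounded variables are studied under arbitrary sets of uniformly summable row perturbations. The robust counterpart is reformulated exactly as a CILP built from one fixed, finite list of constraint families. After scaling, each uncertainty set enters through a single real parameter. If some polytope of size $N$ approximates a row's protection function within $\varepsilon=2^{-k}$, then a truncation of size $O(N^2\log(N/\varepsilon))$ does so within $2\varepsilon$. For large $N$ and $\varepsilon\le 1/N$, this order is shown to be optimal in the worst case among formulations that depend polynomially on a fixed number of parameters. The sets for which a rational parameter gives an exact reformulation are characterized. Exactness extends to robust convex programs with bounded variables and lower semicontinuous constraints.

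## 1 Introduction

A countably infinite linear program (CILP) optimizes a linear function of a sequence of variables subject to a sequence of linear constraints. Planning over an unbounded horizon is the usual source of such problems [11]. Their coefficients describe the distant future and are seldom known precisely.

For finite linear programs (LPs), robust optimization offers a choice of uncertainty sets. Soyster [19] protected against all deviations at once. Ben-Tal and Nemirovski [3] intersected a box with a ball and obtained a probability guarantee independent of the dimension. Bertsimas and Sim [5] limited the total deviation by a budget $\Gamma$, which keeps the robust problem linear.

Ghate [10, Theorem 3.11] carried the budget model over to CILPs. His robust counterpart is a CILP written with finitely many constraint families and one budget per row. He proved convergence of its truncations when all rows have finite support, and left countably infinite convex programs open. Later work includes duality for robust infinite LPs [8] and error bounds for truncations of certain nominal CILPs [14]. We know of no extension of his reformulation to general uncertainty sets.

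The mere existence of an equivalent CILP is easy to see, since one can impose a dense sequence of scenarios. But this requires infinitely many new data. It is also inefficient: a Euclidean ball needs exponentially many scenarios in its dimension for a fixed relative accuracy. The question is whether a finite description is possible beyond budgets, and at what cost in size.

We answer both parts for bounded variables and uniformly summable perturbations. One list of constraint families, with one parameter per row, handles every such uncertainty set exactly (Theorem 3.5). At each accuracy $\varepsilon=2^{-k}$, a truncation of size $O(N^2\log(N/\varepsilon))$ achieves error $2\varepsilon$, where $N$ is the size of the best lifted polytope designed for that set and that accuracy. For large $N$ and $\varepsilon\le1/N$, no formulation depending polynomially on a fixed number of parameters has a better worst-case order (Theorem 5.2). These are results on representation and size. The constants are large, and we give no algorithm that finds the parameter for an arbitrary set.

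Universality theorems are known in finite dimensions. Grząślewicz [13] constructed a convex set that has all closed convex subsets of a ball as sections. De Loera and Onn [7] represented every rational polytope as a three-way transportation polytope. Chen [6] recently represented effectively closed convex sets using entropy cones; his constructions also use a number together with its square. These results do not concern truncations of a CILP.

Several of our tools are borrowed. Lemma 3.1 is related to the expanding dynamics found in stationary LPs by Nishimura and Yano [16] and to sawtooth formulations of the square [1]. Simulating a computation by linear inequalities goes back to [9]. Lemma 3.3 uses a two-level evaluation in the manner of Paterson and Stockmeyer [17]. Lemma 3.4 adapts the rounding argument of Rothvoß [18], which rests on Yannakakis [20]. The lower bound counts sign patterns as in Goldberg and Jerrum [12].

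Section 2 states the model, and Section 3 derives the reformulation. Section 4 records a probability guarantee. Section 5 treats convergence and the lower bound, and Section 6 gives an example.

## 2 Nominal and robust formulations

Sequence spaces carry the product topology, and $H=[-1,1]^{\mathbb N}$. The symbol $\log$ denotes the logarithm to base two.

### 2.1 Nominal formulation

Let $\mathcal X=\{x:u_j\le x_j\le v_j\ \forall j\}$ be a nonempty box, and put $m_j=\max(|u_j|,|v_j|)$. The nominal problem is
$$
(P)\qquad \sup\Big\{\sum_j c_jx_j:\ \sum_j a_{ij}x_j\le b_i\ \ \forall i,\quad x\in\mathcal X\Big\}.
$$
We assume:

**C1.** $\sum_jc_ju_j$ converges and $\sum_j|c_j|(v_j-u_j)<\infty$.

**C2.** $\sum_j|a_{ij}|m_j<\infty$ for each $i$.

The objective and the rows are then continuous on the compact set $\mathcal X$. Both conditions follow from the hypotheses of [10]. For the second part of C1, apply continuity of the objective at $u$ to sequences obtained by raising finitely many distant $u_j$ to $v_j$.

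### 2.2 Robust formulation

Row $i$ may be perturbed by any sequence $\delta$ in a nonempty set $U_i$. We require only the following.

**C3.** There is a positive integer $W_i$ with $\sum_j|\delta_j|m_j\le W_i$ for all $\delta\in U_i$, and this series converges uniformly over $U_i$.

The robust problem is
$$
(R)\qquad V=\sup\Big\{\sum_jc_jx_j:\ \sum_j(a_{ij}+\delta_j)x_j\le b_i\ \ \forall \delta\in U_i,\ \forall i,\quad x\in\mathcal X\Big\}.
$$
In [10], the deviations satisfy $|\delta_j|\le\hat a_{ij}$ with $\sum_j\hat a_{ij}m_j<\infty$. Every nonempty subset of this box satisfies C3. The case treated there is
$$U_i=\Big\{(\hat a_{ij}z_j)_j:\ |z_j|\le1,\ \sum_j|z_j|\le\Gamma_i\Big\}.$$

Call a nonempty subset $P$ of the unit ball of $\ell_1$ *admissible* if $\sup_{p\in P}\sum_{j>n}|p_j|\to0$ as $n\to\infty$. Equivalently, its closure is compact in norm. Its *protection function* is
$$\beta(y)=\sup_{p\in P}\sum_jp_jy_j,\qquad y\in H.$$
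This function is convex and continuous, with values in $[-1,1]$. The set $P_i=\{(\delta_jm_j/W_i)_j:\delta\in U_i\}$ is admissible. Writing $\beta^i$ for its protection function and $x_j=m_jy_j$, the $i$th robust constraint becomes
$$\sum_ja_{ij}x_j+W_i\beta^i(y)\le b_i.\tag{1}$$

For an admissible $P$ and $\varepsilon\ge0$, let
$$K_\varepsilon=\{(\xi,y)\in[-1,1]\times H:\ \beta(y)\le\xi+\varepsilon\}.$$
Consider a linear system in $\xi$, some of the $y_j$, and auxiliary variables. It is *$\varepsilon$-accurate* if the set of $(\xi,y)\in[-1,1]\times H$ for which it is solvable lies between $K_0$ and $K_\varepsilon$. It is *exact* if it is $0$-accurate.

Our benchmark $N(\varepsilon)$ is the least positive integer $N$ for which there is an $\varepsilon$-accurate polytope $Q\subseteq[-1,1]^{1+n}\times\mathbb R^{n'}$ with $n\le N$ and at most $N$ facets. Its first coordinates are $\xi,y_1,\dots,y_n$. The dimension $n'$ and the real coefficients of $Q$ are unrestricted.

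This number is finite for $\varepsilon>0$. Choose $n$ so that all tails are at most $\varepsilon/4$. Then impose $\sum_{j\le n}p_jy_j\le\xi+\varepsilon/4$ for $p$ in a finite subset of $P$ that is an $\varepsilon/2$-net in $\ell_1$.

## 3 Reformulation as a CILP

We construct a linear system $S(\sigma)$ that forces a simple calculator to run a program encoded in the digits of $\sigma$.

The calculator inspects *cells* $w_1,w_2,\ldots\in[-1,1]$, whose values never change. We identify $w_1=\xi$ and $w_{2j}=y_j$; the other odd cells are auxiliary. In *pass* $t=1,2,\dots$, it visits cells $1,\dots,t$ in order. The visit to cell $j$ in pass $t$ is the *site* $(t,j)$, numbered $\nu=t(t-1)/2+j$.

The calculator has one accumulator $\alpha$, initially zero. At each site it executes one of these instructions.

| Instruction | New value of $\alpha$ | Requirement on the old value |
|---|---|---|
| wait | $\alpha$ | none |
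| add, subtract | $\alpha+w_j$, $\alpha-w_j$ | none |
| halve | $\alpha/2$ | none |
| one, clear | $1$, $0$ | none |
| store | $\alpha/2$ | $\alpha=w_j$ |
| test | $0$ | $\alpha\le0$ |

A *program* assigns an instruction to every site. Its *run* on $w$ is the sequence of accumulator values given by the middle column. The run is *valid* if it stays in $[-1,1]$ and meets all requirements.

We also fix a universal Turing machine with one tape, whose squares are numbered $1,2,\dots$. It has a special control state for each instruction other than wait. Given an algorithm that lists pairs $(j,\text{instruction})$, it computes the pairs in turn. For each pair, it moves to square $j$ and spends exactly one step in the corresponding special state. It enters special states at no other time.

A *symbol* is a tape letter, with or without a control state attached. Number the symbols $1,\dots,A-1$. One machine step replaces the symbol on each square by $\Phi(q,q',q'')$, where $q,q',q''$ are the symbols on its left neighbor, itself and its right neighbor. Define $\Phi$ arbitrarily on triples that never occur. A symbol containing a special state carries the corresponding instruction, and all other symbols carry wait. This machine matters only in Proposition 3.7. Elsewhere we need only that each instruction is carried by some symbol.

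Put $B=8A^2$. A *seed* is a number
$$\sigma=\sum_{\nu\ge1}d_\nu B^{1-\nu},\qquad d_\nu\in\{0,\dots,A-1\}.$$
It assigns a symbol to each site $\nu=(t,j)$ by
$$
q_\nu=\begin{cases}d_\nu,&d_\nu\ne0,\\ \Phi(q_{(t-1,j-1)},q_{(t-1,j)},q_{(t-1,j+1)}),&d_\nu=0,\end{cases}
$$
where nonexistent sites hold the blank symbol. Thus every seed determines a program. Every program comes from a seed with nonzero digits.

The system $S(\sigma)$ has three groups of constraints, imposed at every site $\nu=(t,j)$. The first group reads the digits. Here $\lambda_\nu$ is a probability vector on $\{0,\dots,A-1\}$:
$$s_1=\sigma,\qquad h_1=\sigma^2,\qquad 0\le s_\nu\le A,\qquad 0\le h_\nu\le A^2,\tag{2}$$
$$s_{\nu+1}=B\Big(s_\nu-\sum_q q\lambda_{\nu,q}\Big),\tag{3}$$
$$h_{\nu+1}\le B^2\Big(h_\nu-2qs_\nu+q^2-\tfrac12(1-\lambda_{\nu,q})\Big),\qquad q=0,\dots,A-1.\tag{4}$$

The second group determines the symbols. Here $\kappa_\nu$ is a probability vector on $\{1,\dots,A-1\}$; at nonexistent sites it is the constant indicator of the blank. For all symbols $q,q',q''$,
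$$\kappa_{\nu,q}\ge\lambda_{\nu,q},\tag{5}$$
$$\kappa_{\nu,\Phi(q,q',q'')}\ge\lambda_{\nu,0}+\kappa_{(t-1,j-1),q}+\kappa_{(t-1,j),q'}+\kappa_{(t-1,j+1),q''}-3.\tag{6}$$

The third group executes the instructions. Let $F_q$ be the affine update map of the instruction carried by $q$. For all symbols $q$,
$$\alpha_0=0,\quad |\alpha_\nu|\le1,\quad |w_j|\le1,\quad |\alpha_\nu-F_q(\alpha_{\nu-1},w_j)|\le3(1-\kappa_{\nu,q}),\tag{7}$$
$$|\alpha_{\nu-1}-w_j|\le3(1-\kappa_{\nu,q})\quad\text{if $q$ carries store},\tag{8}$$
$$\alpha_{\nu-1}\le3(1-\kappa_{\nu,q})\quad\text{if $q$ carries test}.\tag{9}$$

All coefficients are fixed rational numbers, and $\sigma$ appears in just two right-hand sides. The *truncation* $S_T(\sigma)$ keeps the initial conditions, the constraints of the first $T$ passes, and the bounds on the variables occurring in them. It has $\Lambda=T(T+1)/2$ sites and $O(T^2)$ variables and constraints.

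**Lemma 3.1. Digit recovery.** *Let $\sigma$ be a seed. Constraints (2)–(4) have a solution with $\lambda_{\nu,d_\nu}=1$ for all $\nu$. Every solution of $S_T(\sigma)$ satisfies*
$$\mu_\nu:=1-\lambda_{\nu,d_\nu}\le2^{\nu-\Lambda},\qquad\nu\le\Lambda.$$

*Proof.* Let $\bar s_\nu=\sum_{l\ge0}d_{\nu+l}B^{-l}\in[0,A]$, and let
$$e_\nu=\bar s_\nu-d_\nu=\bar s_{\nu+1}/B\in[0,1/(8A)].$$
Take $s_\nu=\bar s_\nu$, $h_\nu=\bar s_\nu^2$ and $\lambda_{\nu,d_\nu}=1$. Then (2) and (3) hold, and (4) is an equality for $q=d_\nu$. For other $q$, it follows from $(\bar s_\nu-q)^2-\frac12\ge(\frac78)^2-\frac12\ge e_\nu^2$.

Now take any solution of $S_T(\sigma)$, and define
$$\Delta_\nu=2\bar s_\nu s_\nu-\bar s_\nu^2-h_\nu.$$
Then $\Delta_1=0$ and $\Delta_\nu\le s_\nu^2\le A^2$. Equation (3) gives $s_{\nu+1}\ge B(s_\nu-d_\nu-A\mu_\nu)$. Combining this with (4) for $q=d_\nu$, we get
$$
\begin{aligned}
B^{-2}\Delta_{\nu+1}&\ge2e_\nu(s_\nu-d_\nu-A\mu_\nu)-e_\nu^2-h_\nu+2d_\nu s_\nu-d_\nu^2+\tfrac12\mu_\nu\\
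&=\Delta_\nu+(\tfrac12-2Ae_\nu)\mu_\nu\ \ge\ \Delta_\nu+\tfrac14\mu_\nu.
\end{aligned}
$$
Hence all $\Delta_\nu$ are nonnegative, and
$$A^2\ge\Delta_{\Lambda+1}\ge\tfrac14B^{2(\Lambda+1-\nu)}\mu_\nu.$$
The claim follows because $B^2\ge4A^2\ge2$. ∎

**Lemma 3.2. Execution.** *Consider the program of a seed $\sigma$.*

*(a) If its run on $w\in H$ is valid, then $w$ extends to a solution of $S(\sigma)$.*

*(b) If $w$ extends to a solution of $S_T(\sigma)$, then its run violates the requirement at any site $\nu\le\Lambda$ by at most $2^{2\nu+2-\Lambda}$.*

*Proof.* For (a), use the solution in Lemma 3.1, let $\kappa_\nu$ be the indicator of $q_\nu$, and let $\alpha$ be the run. Constraints (5) and (6) hold by the definition of $q_\nu$. Constraints (7)–(9) hold for $q=q_\nu$ by validity. They hold for other $q$ because their left sides are at most $3$.

For (b), let $\varphi_\nu=1-\kappa_{\nu,q_\nu}$. Use (5) if $d_\nu\ne0$, and (6) otherwise. This gives
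$$\varphi_\nu\le\mu_\nu+3\max_{\nu'<\nu}\varphi_{\nu'},$$
with an empty maximum equal to zero. By Lemma 3.1 and induction, $\varphi_\nu\le4^\nu2^{-\Lambda}$.

Every $F_q$ is $1$-Lipschitz in $\alpha$. By (7), the variable $\alpha_{\nu-1}$ therefore differs from the corresponding value of the run by at most $3\sum_{\nu'<\nu}\varphi_{\nu'}$. By (8) or (9), the violation at $\nu$ is at most $3\sum_{\nu'\le\nu}\varphi_{\nu'}\le4^{\nu+1}2^{-\Lambda}$. ∎

We next write programs that check linear inequalities. Let $D$ and $\rho$ be positive integers. A *$(D,\rho)$-block* is a system of at most $2D$ inequalities $\sum_l\gamma_lo_l\le0$ with integer coefficients $|\gamma_l|<2^{\rho^2}$. Here
$$o=(1,\xi,y_1,\dots,y_n,\zeta_1,\dots,\zeta_{n'})$$
has at most $D$ entries, all in $[-1,1]$.

Handling one binary digit per pass would take on the order of $D\rho^2$ passes. The next lemma reduces this to order $D\rho$, which is needed to match the lower bound.

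**Lemma 3.3. Checking a block.** *Let $\tau\ge10D\rho$ be a power of two. For each $(D,\rho)$-block, one can compute instructions for the passes $2\tau<t\le4\tau$ with the following properties. Started with accumulator zero, they end with accumulator zero. Apart from the cells of $\xi,y_1,\dots,y_n$, they use only odd cells in $(\tau,2\tau]$, some of which hold $\zeta$. Moreover:*

*(a) If $(\xi,y,\zeta)$ solves the block, the other cells used can be filled so that this part of the run is valid.*

*(b) If every requirement in these passes is violated by at most $\eta$, then every inequality of the block is violated by at most $2^{\tau^2}\eta$.*

*Proof.* Reserve one cell for each $\zeta_l$ and $\rho$ scratch cells for each entry $o_l$. This takes at most $2D\rho\le\tau/2$ odd cells. All cells used have index at most $2\tau$, so every available pass visits them. Put $e=\lceil\log(4D)\rceil\le\tau$. Sites not mentioned below receive wait.

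Spend four passes on each entry $o_l$:

1. Load $o_l$ by an add or one instruction.
2. Halve $e$ times.
3. Execute store at its $\rho$ scratch cells, in order.
4. Clear.

The requirements say that scratch cell $(l,b)$ equals $2^{-e-b}o_l$, for $0\le b<\rho$.

Next, for each inequality, expand its coefficients as
$$2^{1-\rho^2}\gamma_l=\sum_{g=0}^{\rho-1}\sum_{b=0}^{\rho-1}\chi_{lgb}\,2^{-g\rho-b},\qquad\chi_{lgb}\in\{-1,0,1\}.$$
For $g=\rho-1,\dots,0$, use two passes. The first halves $\rho$ times. The second adds $\chi_{lgb}$ times scratch cell $(l,b)$ for all $l,b$. Finish the inequality with a pass containing a test. The total number of passes is at most $4D+2D(2\rho+1)\le10D\rho\le\tau$.

Suppose the scratch cells have their required values. Their absolute values then sum to at most $D2^{1-e}\le1/2$. Each adding pass follows a halving pass, so the accumulator stays in $[-1,1]$. The value tested is $2^{1-\rho^2-e}\sum_l\gamma_lo_l$. This proves (a).

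In (b), each scratch cell is within $\eta$ of its required value. The tested value thus changes by at most $D\rho\eta\sum_g2^{-g\rho}\le2D\rho\eta$. Consequently,
$$\sum_l\gamma_lo_l\le2^{\rho^2+e-1}(2D\rho+1)\eta\le2^{\tau^2/100+2\tau}\eta\le2^{\tau^2}\eta.\qquad∎$$

The polytopes defining $N(\varepsilon)$ have arbitrary real coefficients and may be badly conditioned. We now replace them by blocks. For an admissible $P$ and an integer $k\ge1$, put
$$N_k=N(2^{-k}),\qquad D_k=2N_k+2,\qquad\rho_k=\Big\lceil\sqrt{k+4+3\log D_k}\,\Big\rceil.\tag{10}$$

**Lemma 3.4. Rounding.** *There is a $(D_k,\rho_k)$-block that is solvable in $\zeta$ for every $(\xi,y)\in K_0$ and has the following property. If $(\xi,y,\zeta)$ has entries in $[-1,1]$ and violates each inequality by at most $1$, then $\beta(y)\le\xi+2^{1-k}$.*

*Proof.* Write $\varepsilon=2^{-k}$ and $D=D_k$. Let $Q$ and $n$ attain $N_k$. Let $\psi_l$ be the slack functions of the facets of $Q$, scaled to have maximum $1$ on $Q$. For $p\in P$, define
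$$f_p=\xi+\varepsilon-\sum_{j\le n}p_jy_j-\sum_{j>n}|p_j|.$$
Continuing a point of $Q$ by $y_j=\operatorname{sign}p_j$ for $j>n$ shows that $f_p\ge0$ on $Q$. Also $f_p\le3$ on $Q$. By the affine Farkas lemma,
$$f_p=\omega_{p0}+\sum_l\omega_{pl}\psi_l\quad\text{on }Q,$$
with nonnegative multipliers. Clearly $\omega_{p0}\le3$. Evaluating at a point where $\psi_l=1$ gives $\omega_{pl}\le3$.

Introduce a variable $\zeta_l$ for each facet, and set
$$G_p=f_p-\omega_{p0}-\sum_l\omega_{pl}\frac{1+\zeta_l}{2}.$$
This affine function has at most $D$ coefficients, including its constant term. Each is at most $2D$ in absolute value.

Among the $G_p$, choose a basis $G^1,\dots,G^r$ of their span whose absolute determinant, in fixed coordinates on that span, is at least half the supremum. Then $r\le D$. By Cramer's rule, every $G_p$ is a combination of this basis with coefficients in $[-2,2]$.

Let $L=6D^22^k$. Obtain $\tilde G^l$ by rounding the coefficients of $LG^l$ to the nearest integers. On the cube, $|\tilde G^l-LG^l|\le D$. The block consists of the inequalities
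$$\pm\tilde G^l-D\le0,\qquad l=1,\dots,r.$$
Its coefficients have absolute value at most $2DL+D+1<16D^32^k\le2^{\rho_k^2}$.

A point of $K_0$ lifts to $Q$. Taking $\zeta_l=2\psi_l-1$ at the lifted point makes every $G_p$ vanish, so the block is satisfied.

Conversely, violations of at most $1$ imply $|G^l|\le3D/L$. Hence $|G_p|\le6D^2/L=\varepsilon$ for every $p$. Since $\zeta_l\ge-1$, we have $f_p\ge G_p\ge-\varepsilon$. Thus $\sum_jp_jy_j\le\xi+2\varepsilon$ for every $p\in P$. ∎

These lemmas yield our main result.

**Theorem 3.5. CILP formulation for general uncertainty sets.** *For every admissible set $P$, there is a seed $\sigma(P)$ with the following properties.*

*(a) The system $S(\sigma(P))$ is exact.*

*(b) For every $k\ge1$ and $T\ge T_k:=140D_k\rho_k$, the truncation $S_T(\sigma(P))$ is $2^{1-k}$-accurate. At $T=T_k$, it has at most*
$$C\,N_k^2\,(k+\log N_k)$$
*variables and constraints, where $C$ is an absolute constant.*

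*Consequently, under C1–C3, a sequence $x$ is feasible to $(R)$ if and only if it extends to a feasible solution of*
$$
\begin{aligned}
(R\text{-}CILP)\qquad V=\sup\ &\sum_jc_jx_j\\
&\sum_ja_{ij}x_j+W_iw^i_1\le b_i&&\forall i,\\
&x_j=m_jw^i_{2j}&&\forall i,j,\\
&u_j\le x_j\le v_j&&\forall j,\\
&(w^i,s^i,h^i,\lambda^i,\kappa^i,\alpha^i)\text{ satisfies (2)–(9) with }\sigma=\sigma(P_i)&&\forall i.
\end{aligned}
$$

*Proof.* The sequence $D_k\rho_k$ is nondecreasing and unbounded. For each $\tau=2,4,8,\dots$, take the largest $k$ with $10D_k\rho_k\le\tau$, if there is one. Apply Lemma 3.3 to the corresponding block from Lemma 3.4. Different values of $\tau$ use disjoint passes and disjoint auxiliary cells. Assign wait to all remaining sites, and let $\sigma(P)$ be a seed of this program.

Let $(\xi,y)\in K_0$. Every block is solvable, so Lemma 3.3(a) gives a valid run. By Lemma 3.2(a), the point extends to a solution of $S(\sigma(P))$, and hence of every truncation.

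Now fix $k$, and let $\tau$ be the least power of two with $\tau\ge10D_k\rho_k$. The block checked at $\tau$ has an index $k'\ge k$. Its sites satisfy $\nu\le8\tau^2+2\tau\le9\tau^2-1$. If $T\ge T_k$, then $T\ge7\tau$, and so $\Lambda\ge19\tau^2$.

Take a solution of $S_T(\sigma(P))$. By Lemma 3.2(b), the requirements at these sites are violated by at most $2^{-\tau^2}$. By Lemma 3.3(b), the inequalities of the block are violated by at most $1$. Lemma 3.4 then gives
$$\beta(y)\le\xi+2^{1-k'}\le\xi+2^{1-k}.$$
The size is $O(T_k^2)$, so (10) completes the proof of (b). Letting $k\to\infty$ proves (a).

Finally, suppose that $x$ is feasible to $(R)$. Choose $y\in H$ with $x_j=m_jy_j$, and apply (a) to $(\beta^i(y),y)$ for each $i$. This gives a feasible solution of $(R\text{-}CILP)$. Conversely, (a) shows that every feasible solution of $(R\text{-}CILP)$ satisfies (1). ∎

The same system covers convex programs, whose robust treatment was left open in [10, Section 7].

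**Corollary 3.6. Convex constraints.** *Let $Z_i$ be arbitrary sets. Suppose that $g_i(\cdot,z)$ is convex and lower semicontinuous on $\mathcal X$ for all $i$ and $z\in Z_i$. Then, for some seed $\sigma$, the set*
$$\mathcal F=\{x\in\mathcal X:g_i(x,z)\le0\ \ \forall z\in Z_i,\ \forall i\}$$
*is the projection onto $x$ of one copy of $S(\sigma)$ with $w_1=0$, $w_2=1$ and $x_j=m_jw_{2j+2}$.*

*Proof.* The set $\{y\in H:(m_jy_j)_j\in\mathcal F\}$ is compact and convex. Any other point of $H$ is strictly separated from it by an inequality with finite support, whose coefficients can be taken rational. The set is therefore cut out of $H$ by a sequence of inequalities $p^l\cdot(1,y)\le0$ with finite support. Scale them so that $\|p^l\|_1\le2^{-l}$. Then $P=\{p^l:l\ge1\}$ is admissible, and Theorem 3.5(a) applies. ∎

A bounded, upper semicontinuous, concave objective can be moved into the constraints using one extra variable.

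A real seed can hold infinitely much information, so it is natural to ask when a rational one suffices. Let $\beta_n(y_1,\dots,y_n)$ be the minimum of $\beta$ over all continuations in $H$. Call $\beta$ *computable from below* if some algorithm, given $n$, rational $y\in[-1,1]^n$ and rational $\xi$, halts exactly when $\beta_n(y)>\xi$. This holds, for example, if $\beta$ is computable on finitely supported rational vectors and the tails of $P$ have a computable bound tending to zero.

**Proposition 3.7. Rational seeds.** *Let $P$ be admissible. The system $S(\sigma)$ is exact for some rational $\sigma$ if and only if $\beta$ is computable from below. If it is not, then no computably listed system of finitely supported rational inequalities that includes bounds on all its variables is exact.*

*Proof.* Suppose that such a listed system is exact; $S(\sigma)$ has this form when $\sigma$ is rational. For $\xi\in[-1,1]$, we have $\beta_n(y)>\xi$ exactly when fixing $\xi,y_1,\dots,y_n$ makes the system infeasible. By compactness, this happens exactly when a finite subsystem is infeasible. An algorithm can search for that subsystem. Other values of $\xi$ are trivial.

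Conversely, let $\beta$ be computable from below. Each $\beta_n$ is convex and $1$-Lipschitz in the maximum norm, and $\beta_n\uparrow\beta$. We can list all rational affine functions $g$ with $g<\beta_n$ on $[-1,1]^n$. Indeed, if $g$ has Lipschitz constant $L_g$, this inequality holds exactly when $\beta_n>g+(L_g+1)\eta$ at all points of some finite rational grid of mesh $\eta$. That condition can be searched for. The supremum of these functions is $\beta_n$. After clearing denominators, the inequalities $g\le\xi$, over all $n$, form a computable list that defines $K_0$.

Treat each inequality as a block, and apply Lemma 3.3 with successively larger values of $\tau$. Deleting the waits gives a computable sequence of pairs $(j,\text{instruction})$. By that lemma, the points of $K_0$ extend to cell values with a valid run, and no other point extends to cell values meeting all requirements. These properties depend only on the sequence of pairs, and not on the passes in which they occur.

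Give an algorithm for this sequence to the universal machine, and let its initial configuration occupy $t_0$ squares. Choose the digits to be blank symbols in passes $t<t_0$, this configuration in pass $t_0$, and zero afterwards. The resulting seed is rational. For $t\ge t_0$, the symbols in pass $t$ form the configuration after $t-t_0$ steps. The program therefore executes the required sequence. Lemma 3.2, with $T\to\infty$ in part (b), proves exactness. ∎

The size bound of Theorem 3.5(b) is not claimed for this rational seed.

## 4 Bound on the probability of constraint violation

As in [10], suppose that the true coefficients are $a_{ij}+\hat a_{ij}\eta_{ij}$, with $\sum_j\hat a_{ij}m_j<\infty$. Within each row, the $\eta_{ij}\in[-1,1]$ are independent and symmetric.

A budget alone cannot guarantee a violation probability below $1/2$. Take a zero nominal row, $\hat a_{ij}x_j=1$ for $j\le n$ and zero otherwise, and $b_i=\Gamma_i$. The budgeted constraint holds. Yet a sum of $n$ random signs exceeds $\Gamma_i$ with probability tending to $1/2$.

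Theorem 3.5 allows us to use instead the sets of [3],
$$U_i=\Big\{(\hat a_{ij}z_j)_j:\ |z_j|\le1,\ \sum_jz_j^2\le\Omega_i^2\Big\}.\tag{11}$$
Their known guarantee passes to infinite rows.

**Proposition 4.1.** *With the sets (11), every $x$ feasible to $(R\text{-}CILP)$ violates row $i$ with probability at most $\exp(-\Omega_i^2/2)$.*

*Proof.* By [2, Proposition 2.3.3], the sum $\sum_{j\le n}\eta_{ij}\hat a_{ij}x_j$ exceeds
$$\max\Big\{\sum_{j\le n}z_j\hat a_{ij}x_j:\ \|z\|_\infty\le1,\ \|z\|_2\le\Omega_i\Big\}$$
with probability at most $\exp(-\Omega_i^2/2)$. Robust feasibility bounds this maximum by $b_i-\sum_ja_{ij}x_j$. The random series converges absolutely, so Fatou's lemma gives the claim. ∎

For $0<\epsilon<1$, the choice $\Omega_i^2=2\ln(i(i+1)/\epsilon)$ makes all rows hold together with probability at least $1-\epsilon$.

## 5 A convergent algorithm and the optimality of its truncations

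Let $R_{iT}=\sum_{j>T}|a_{ij}|m_j$. Define a finite LP, with value $V_T$, that maximizes $\sum_{j\le T}c_jx_j$ subject to $u_j\le x_j\le v_j$ for $j\le T$. For each $i\le T$, it also includes a copy of $S_T(\sigma(P_i))$, the equations $x_j=m_jw^i_{2j}$ for $2j\le T$, and
$$\sum_{j\le T}a_{ij}x_j+W_iw^i_1\le b_i+R_{iT}.\tag{12}$$
Let $x(T)$ be an optimal solution, continued by $u_j$ for $j>T$. Unlike [10, Theorem 5.2], the next result allows rows with infinite support.

**Theorem 5.1. Convergence.** *Assume C1–C3, and let $(R)$ be feasible. Then $V_T\to V$, and every accumulation point of $x(T)$ is optimal to $(R)$. If $T\ge\max(i,T_k)$, with $T_k$ computed for $P_i$, then $x(T)$ violates the $i$th robust constraint by at most $2R_{iT}+2^{1-k}W_i$.*

*Proof.* Every feasible solution of $(R\text{-}CILP)$ restricts to a feasible solution of the finite LP. Hence $x(T)$ exists and $\liminf V_T\ge V$. The violation bound follows from (12) and Theorem 3.5(b), since the omitted nominal terms add at most $R_{iT}$.

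By this bound and continuity, every accumulation point is feasible to $(R)$. Also,
$$\sum_jc_jx_j(T)-V_T=\sum_{j>T}c_ju_j\to0.$$
Along any convergent subsequence of $x(T)$, the values $V_T$ thus tend to the objective value of a feasible point. This value is at least $V$, and so equals $V$. Compactness of $\mathcal X$ gives $V_T\to V$. ∎

We now show that neither the square nor the logarithm in Theorem 3.5(b) can be removed. The competing formulation may use arbitrary real coefficients. Its parameters may appear in the matrix, as the budgets do in [10]. Polynomial dependence is covered by treating monomials as separate parameters.

**Theorem 5.2. Lower bound.** *Let $r\ge2$, $n\ge\max(4r,2^{12})$ and $0<\varepsilon\le1/n$. Consider a finite system of linear inequalities whose coefficients and right-hand sides are affine in $\theta\in\mathbb R^r$. Suppose that, for every admissible $P$ with $N(\varepsilon)\le3n+2$, some $\theta$ makes the system $2\varepsilon$-accurate. Then its total number $S$ of variables and inequalities satisfies*
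$$S\ge\frac{n^2\log(1/\varepsilon)}{256\,r}.$$

*Proof.* Put $\delta=(6\sqrt n\,\varepsilon)^{1/2}\le\sqrt6\,\varepsilon^{1/4}$. By comparison of volumes, a maximal $\delta$-separated subset of the Euclidean unit ball of $\mathbb R^{n-1}$ has $M\ge\delta^{1-n}$ points. Lifting it to the upper hemisphere gives $\delta$-separated unit vectors $z^1,\dots,z^M\in\mathbb R^n$. Since $1/\varepsilon\ge n\ge2^{12}$,
$$\log M\ge(n-1)\big(\tfrac14\log(1/\varepsilon)-1.3\big)\ge\tfrac n8\log(1/\varepsilon).\tag{13}$$
In particular, $M\ge n^2$.

Pad these vectors with zeros. For each $n$-element set $I\subseteq\{1,\dots,M\}$, the set $P_I=\{z^l/\sqrt n:l\in I\}$ is admissible. Its set $K_0$ is described by $n$ inequalities and $2n+2$ bounds, so $N(\varepsilon)\le3n+2$.

Consider the $M$ test points $(\xi_0,z^l)$, where $\xi_0=1/\sqrt n-3\varepsilon$. If $l\in I$, then $\beta(z^l)=\xi_0+3\varepsilon$. If $l\notin I$, then
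$$\beta(z^l)\le(1-\delta^2/2)/\sqrt n=\xi_0.$$
For a parameter that serves $P_I$, the system is therefore solvable at the $l$th test point exactly when $l\notin I$. As $\theta$ varies, at least $\binom Mn\ge(M/n)^n\ge M^{n/2}$ solvability patterns occur.

Substituting a test point leaves a system $E\zeta\le g$ whose entries are affine in $\theta$. Its solvability is determined by the signs of the minors of $[E\ g]$. To see this, recall that infeasibility has a Farkas certificate $\omega\ge0$, with $\omega^\top E=0$ and $\omega^\top g<0$, supported on a minimally dependent set of rows of $E$. Such sets are identified by the vanishing minors. Up to a common factor, the entries of $\omega$ and the number $\omega^\top g$ are signed minors.

Each test point contributes at most $2^{S+1}$ minors, of degree at most $S$ in $\theta$. For $m\ge r\ge2$, any $m$ polynomials of degree at most $S$ in $r$ variables have at most $(50Sm/r)^r$ sign patterns [15, Theorem 6.2.1]. Hence
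$$M^{n/2}\le(100\,S\,2^SM)^r\le2^{8Sr}M^{n/4}.$$
Thus $S\ge n\log M/(32r)$, and (13) completes the proof. ∎

The truncations $S_T(\sigma)$ fall under this theorem with $\theta=(\sigma,\sigma^2)$. For $\varepsilon=2^{-k}\le1/n$, Theorem 3.5 serves the same class of sets with size $O(n^2\log(1/\varepsilon))$. The two bounds agree up to a constant factor.

## 6 Application to dynamic resource allocation

The allocation model of [10, Section 6] and [11] has a fixed number of uniformly bounded decisions in each period. Suppose that we add a cap on discounted lifetime emissions,
$$\sum_{t\ge1}\vartheta^{t-1}\sum_je_j(t)x_j(t)\le b,\qquad0<\vartheta<1,$$
where $x_j(t)$ is the level of activity $j$ in period $t$. Let the emission factors $e_j(t)$ and their possible deviations be uniformly bounded, and protect the row by a set of the form (11). Neither the reformulation nor the algorithm of [10] covers this row. Theorems 3.5 and 5.1 apply to it, as does Proposition 4.1 under the random model of Section 4.

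Order the variables by period. The tails then decay geometrically, so they are at most $2^{-k}/4$ after $n=O(k)$ coordinates. On these coordinates, the protection function is the minimum of $\|f'\|_1+\Omega\|f''\|_2$ over decompositions $f'+f''=(\hat a_jm_jy_j/W)_{j\le n}$.

The Euclidean norm in $\mathbb R^n$ has a lifted polyhedral approximation of relative error $2^{-k}/2$ with $O(nk)$ variables and constraints [4]. Adding sufficiently large bounds on its variables gives $N_k=O(k^2)$. A truncation with $O(k^5)$ variables and constraints for this row therefore enforces the robust cap within $O(2^{-k})$, with constants depending on the data.

## 7 Conclusions

For CILPs with bounded variables, an exact robust reformulation with finitely many constraint families exists for every uniformly summable set of row perturbations. Its truncations have the best worst-case order available to formulations with a fixed number of parameters, in the range covered by Theorem 5.2. Formulations designed for a particular set, such as the budget, can be much smaller. We do not know whether a rational seed can attain the bound of Theorem 3.5(b) whenever the approximating polytopes are efficiently computable.
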